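# A Memory Threshold for Exponential Accuracy in Distributed Stochastic Optimization with a Sliding Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the optimality gap in distributed stochastic optimization can decay with the window length $w$, uniformly over state distributions bounded away from zero. The users share a delayed window of $w$ states and a memory with $m$ values, and they follow a randomized time-invariant rule to choose among $F$ pure strategies. For every feasible finite problem with independent, asymptotically stationary states, we show that $F+1$ memory values make the limiting excess cost and constraint violations exponentially small in $w$. We then determine the order of the minimax gap for a two-user example with i.i.d. states. It is $1/\sqrt w$ if $m<F$, it is $1/w$ if $m=F$, and it is $\sqrt w/((m-F)F^w)$ if $m>F$. For $F=2$ and $m\ge3$ we also find the exact asymptotic constant. In the same example, exponential accuracy with a fixed memory size requires a waiting time that is doubly exponential in $w$.

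## I. Introduction

In distributed stochastic optimization, several users act on private observations in order to minimize a time average cost under time average constraints. Neely [2] showed that it is optimal to randomize jointly over finitely many pure strategies, and gave a Drift-Plus-Penalty (DPP) algorithm for doing so. When the state distribution is unknown, the algorithm estimates it from a sliding window of $w$ samples, which adds a term of order $1/\sqrt w$ to the gap [2], [3]. Bharath and Vaishali [1], [4] allowed non-stationary states and replaced the estimate by a likelihood test over a finite cover. Their Probably Approximately Correct (PAC) bound has an error term that is exponential in $w$, and it holds after a waiting time. The exponent depends on the unknown distribution, however, and the radius of the cover contributes a further error. This leaves two questions. Can the whole gap be exponentially small in $w$, uniformly in the distribution? If so, how long must one wait?

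The answers depend on what the users remember besides the window. In DPP they remember the virtual queues. With unlimited memory the window would be irrelevant, so we count the number $m$ of values that this additional memory can take.

The closest earlier results concern hypothesis testing with finite memory; see [8] for a survey and [9] for recent work. Hellman and Cover [5] found the least error of a time-invariant machine without a window. For binary samples, treating the window and the memory as one machine gives a lower bound of order $1/(m2^w)$ on the gap. Running their counter on whole windows gives an upper bound of order $1/(mw)$ for $m\ge2$. These bounds are exponentially far apart, and we know of no work that closes the distance. The difficulty is that the users cannot write to the window. Cover [6] and Koplowitz [7] studied machines with an external clock, for which one more state than the number of hypotheses is necessary and sufficient for vanishing error. We show that a window can replace the clock up to an exponentially fine resolution, and we determine that resolution.

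### A. Main Contribution of the Paper

Throughout, the state and action sets are finite, and the limiting distribution is bounded away from zero.

1. For every feasible problem with $K$ constraints and independent, asymptotically stationary states, a window of length $O((K+1)\log(F(K+1)/\epsilon))$ and $F+1$ memory values give limiting error at most $\epsilon$ (Theorem 1). The accompanying PAC bound needs no cover, mixing condition or Lipschitz condition.
2. For an unconstrained two-user example with i.i.d. states, we find the order of the minimax gap of time-invariant rules for every $m$ and all large $w$ (Theorem 2). In particular, $F+1$ cannot be replaced by $F$ in Theorem 1. For $F=2$ and $m\ge3$ we obtain the asymptotic constant (Theorem 3).
3. In that example, for fixed $m\ge3$, the worst-case gap after $t$ slots is at least of order $1/(w(\log t)^{m-2})$, even with a clock (Theorem 4).

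Several tools are borrowed. Rare exits from resting states and the balance of probability flow across a cut come from [5], and testing by long runs comes from [6], [7]. De Bruijn cycles are a standard device for players with bounded recall [10], and cycles through the binary words in a weight range are known [11]. Sampling from exponential weights by repeated trials is in the spirit of [12]. Appendix D uses the potential function of [13] and a theorem of [16], which builds on [14], [15].

Sec. II defines the model, and Sec. III gives the algorithm and the theorems. Sec. IV interprets them and Sec. V concludes. The proofs are in the appendices.

## II. System Model

We use the model of [1], [2]. In slot $t=0,1,\ldots$, user $i$ observes $\omega_i(t)$ and acts on the basis of this observation and of common information. The joint state $\omega(t)$ lies in a finite set $\Omega$ with $|\Omega|\ge2$ and has distribution $\pi_t$. A *pure strategy* assigns an action to each observation of each user. We list the pure strategies as $\mathbf S^1,\ldots,\mathbf S^F$, with $F\ge2$. We write $[F]=\{1,\ldots,F\}$, and logarithms are natural.

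Using strategy $a_t$ in slot $t$ produces $p_k(t)=p_k(\mathbf S^{a_t}(\omega(t)),\omega(t))$. This is the cost for $k=0$ and a penalty for $k=1,\ldots,K$. We scale the functions $p_k$ and the thresholds $c_k$ to lie in $[0,1]$. With $\bar p_k(t)=\frac1t\sum_{\tau<t}p_k(\tau)$, the problem is
$$\mathbf P_0:\quad \min\ \limsup_{t\to\infty}\mathbb E\bar p_0(t)\quad\text{s.t.}\quad\limsup_{t\to\infty}\mathbb E\bar p_k(t)\le c_k,\quad k=1,\ldots,K,$$
where $a_t$ must be independent of $\omega(t)$.

For a probability vector $\theta$ on $[F]$, put $p_k(\theta,\omega)=\sum_j\theta_jp_k(\mathbf S^j(\omega),\omega)$ and $r_k(\theta,\pi)=\sum_\omega\pi(\omega)p_k(\theta,\omega)$. We identify $j\in[F]$ with the point mass at $j$. Define
$$p^{(\mathrm{opt})}(\pi)=\min\{r_0(\theta,\pi):\ r_k(\theta,\pi)\le c_k,\ k=1,\ldots,K\}.\tag{1}$$

**Assumption 1:** The states are independent, $\|\pi_t-\pi\|_1\to0$ for some $\pi$, and the linear program (1) is feasible at $\pi$.

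**Assumption 2:** For a fixed $\beta\in(0,1/|\Omega|)$, the limit $\pi$ lies in $\mathcal P_\beta=\{\pi:\min_\omega\pi(\omega)\ge\beta\}$.

Under Assumption 1, $\mathbb Ep_k(t)=r_k(\theta_t,\pi)+o(1)$, where $\theta_t$ is the law of $a_t$. Taking limit points of the averages of $\theta_t$ shows that the value of $\mathbf P_0$ is $p^{(\mathrm{opt})}(\pi)$. We also denote this value by $c_0$.

The states become common knowledge after a fixed delay $D\ge1$. From slot $t_0=D+w-1$ onwards, the users therefore share the window
$$x_t=(\omega(t-D-w+1),\ldots,\omega(t-D)).$$

**Definition 1:** A *$(w,m)$-controller* has a memory $s_t\in[m]$ with a fixed initial value $s_{t_0}$. It uses strategy 1 before slot $t_0$. From then on it follows
$$a_t=\psi(s_t,x_t,U_t),\qquad s_{t+1}=\phi(s_t,x_t,\omega(t+1-D),U_t),$$
where the $U_t$ are shared i.i.d. random variables, independent of the states. The maps $\psi,\phi$ may depend on the problem but not on the distributions. A *clocked* controller may also let them depend on $t$.

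Apart from its start-up, a DPP algorithm whose queue vector takes $q$ values is a $(w,qF^D)$-controller. Its memory consists of the queues and the last $D$ strategies.

Our lower bounds use the following instance.

**Definition 2:** In the *channel selection problem* $\mathbf G_F$, user 1 observes which channel $\omega\in[F]$ is free and has a single action. User 2 observes nothing and picks a channel $a\in[F]$. The cost is $\mathbf 1\{a\ne\omega\}$, and $K=0$. There are exactly $F$ pure strategies. For i.i.d. states with law $\pi$, let
$$\mathrm{gap}_t(\pi)=\mathbb E\bar p_0(t)-p^{(\mathrm{opt})}(\pi),\qquad G_F(w,m)=\inf\ \sup_{\pi\in\mathcal P_\beta}\ \lim_{t\to\infty}\mathrm{gap}_t(\pi),$$
where the infimum is over $(w,m)$-controllers. The limit exists because $V_t=(s_t,x_t)$ is a finite Markov chain.

## III. Algorithm and Main Results

### A. An Algorithm with $F+1$ Memory Values

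Our constructions are *switching controllers*. Such a controller has resting memory values $1,\ldots,F$, possibly some auxiliary values, and a finite family of tests. Each test has an origin $i\in[F]$ and a trigger word. No window ends with two triggers of the same origin.

A coin that shows heads with a small probability $\eta$ is tossed whenever a sample arrives. A test is launched if the memory is resting at its origin, the new window ends with its trigger, and the coin shows heads. The test then reads fresh samples while the memory holds an auxiliary value. If it succeeds, it names a new resting value. If it fails, the memory returns to the origin. Strategy $i$ is used while resting at $i$ and during tests with origin $i$.

Given $\epsilon\in(0,1/2]$, set $n=\lceil5/\epsilon\rceil$ and $d=(K+2)^2n^2$. A *candidate* is a pair $z=(\theta,b)$ in which:

- $\theta$ is a probability vector on $[F]$ with at most $K+1$ nonzero entries;
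- $b_k\in[0,c_k]$ for $k=1,\ldots,K$;
- all entries of $\theta$ and $b$ are multiples of $1/d$.

Let $\mathcal Z$ be the set of candidates, and put
$$L=n\lceil\log|\mathcal Z|\rceil,\qquad M=L(1+2Kn^2),\qquad B=\lceil\log_2(F|\mathcal Z|M)\rceil.$$

Name two elements of $\Omega$ as $0$ and $1$. Give each triple $(i,z,l)\in[F]\times\mathcal Z\times[M]$ its own $B$-bit label, and encode the label by $0\mapsto01$, $1\mapsto10$. The *header* $H(i,z,l)$ consists of $10001$, the encoded label, and a final $1$. Its length is $\ell=2B+6$. Put $T=M(\ell+1)$ and $\eta=1/(4FTn)$.

**Algorithm:** Use the switching controller with one test for each pair $(i,z)$, defined as follows.

- **Step 1:** The test has origin $i$ and trigger $H(i,z,1)$.
- **Step 2:** The subsequent samples must read $*\,H(i,z,2)*\cdots*H(i,z,M)\,*$, where each $*$ is an arbitrary sample. A mismatch ends the test in failure.
- **Step 3:** The sample $\omega$ at the $l$-th $*$ is used in the $l$-th of $M$ randomized trials. Of these, $L$ pass with probability $1-p_0(\theta,\omega)/2$. For each $k\ge1$ and each sign, another $Ln^2$ pass with probability $\frac12\big(1\pm(p_k(\theta,\omega)-b_k)\big)$. A failed trial ends the test in failure.
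- **Step 4:** If every trial passes, draw the new resting value from $\theta$.

One auxiliary value is enough, because during a test the triple $(i,z,l)$ can be read from the window.

**Theorem 1:** There is an absolute constant $C$ with the following property. If $\epsilon\in(0,1/2]$ and $w\ge C(K+1)\log(F(K+1)/\epsilon)$, then the Algorithm is a $(w,F+1)$-controller. Under Assumptions 1 and 2, for every $t\ge1$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
$$\bar p_k(t)\le c_k+\epsilon+\Gamma\left(\bar J_t+\sqrt{\frac{\log(2(K+1)/\gamma)}{t}}+\frac{D+w}{t}\right),\qquad k=0,\ldots,K.\tag{2}$$
Here $\bar J_t=\frac1t\sum_{\tau<t}\|\pi_\tau-\pi\|_1$ and $\log\Gamma=C(K+1)w^2\epsilon^{-3}\log(1/\beta)$. In particular, $\limsup_t\bar p_k(t)\le c_k+\epsilon$ almost surely for all $k$.

*Proof:* See Appendix A. ∎

### B. The Optimal Dependence on the Window

The next theorem shows that the memory in Theorem 1 cannot be reduced in general.

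**Theorem 2:** Fix $F\ge2$ and $\beta\in(0,1/F)$. For all $w\ge w_0(F,\beta)$ and all $m\ge1$,
$$G_F(w,m)\asymp\begin{cases}1/\sqrt w,&m<F,\\[2pt] 1/w,&m=F,\\[2pt] \dfrac{\sqrt w}{(m-F)F^w},&m>F,\end{cases}$$
with implied constants that depend only on $F$. The first two lower bounds also hold for $\sup_{\pi\in\mathcal P_\beta}\mathrm{gap}_t(\pi)$, for every clocked controller and every $t\geq1$.

*Proof:* See Appendix B for the upper bounds, and Appendices C and D for the lower bounds. ∎

**Theorem 3:** Fix $\beta\in(0,1/2)$, and let $\kappa=\max_{x>0}x/(1+e^x)=0.2784\ldots$. For all $w\ge3$ and $m\ge3$,
$$G_2(w,m)\le\frac{\kappa}{2(m-2)\binom{w-1}{\lfloor w/2\rfloor}}.$$
The ratio of the two sides tends to 1 as $w\to\infty$, uniformly in $m\ge3$.

*Proof:* See Appendices B and C. ∎

### C. The Waiting Time

When $\epsilon$ is exponentially small in $w$, the constant $\Gamma$ in (2) is doubly exponential. This cannot be avoided with bounded memory.

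**Theorem 4:** Fix $F\ge2$, $m\ge3$ and $\beta\in(0,1/F)$. There is $c>0$ such that, for all $w\ge1$ and $t\ge2$, every clocked $(w,m)$-controller for $\mathbf G_F$ satisfies
$$\sup_{\pi\in\mathcal P_\beta}\mathrm{gap}_t(\pi)\ge\frac{c}{w(\log t)^{m-2}}.$$

*Proof:* See Appendix D. ∎

## IV. Interpretation and a Numerical Example

- **The algorithm of [1].** On $\mathbf G_F$ it has no queues, so $m=1$. Its worst-case gap is therefore at least of order $1/\sqrt w$, however the cover and the DPP weight are chosen. This is consistent with [1], whose exponent depends on the distribution. It shows that the exponential term there cannot be turned into a uniform guarantee.

- **The waiting time.** Fix $F$, $D$, $\beta$, $m\ge F+1$ and $0<c<1/C$. Let $t^*\ge2$ be the least horizon at which some $(w,m)$-controller for $\mathbf G_F$ has worst-case gap at most $e^{-cw}$. A PAC guarantee with error $\epsilon$ and failure probability $\gamma$ implies $\mathrm{gap}_t\le\epsilon+\gamma$. Theorem 1 with $\epsilon=\gamma=e^{-cw}/3$ and Theorem 4 therefore give $\log\log t^*\asymp w$ for large $w$.

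- **The value of the window.** By [5], a machine with $S$ states and no window has minimax gap asymptotic to $\kappa/(2S)$ on $\mathbf G_2$. Measured in this way, a window of $w$ binary samples is worth $\frac12\log_2w$ bits of writable memory when $m=1$. It is worth $\log_2w$ bits when $m=2$, and $w-\frac12\log_2w$ bits when $m=3$. Each figure holds up to an additive constant.

- **An example.** Take $F=2$ and $w=40$, the window length simulated in [1]. Appendix B gives $G_2(40,2)\le3.5\times10^{-3}$, and Theorem 3 gives $G_2(40,3)\le2.1\times10^{-12}$. The second controller switches strategy only after seeing a prescribed string of about $4.8\times10^{11}$ samples. It marks the limit of what is possible and is not a practical algorithm.

## V. Concluding Remarks

Under Assumptions 1 and 2, one memory value beyond the number of pure strategies makes the limiting error exponentially small in the window length. The channel selection problem shows that this value is needed. It also fixes the best possible rate for that problem, and shows that bounded memory forces a doubly exponential wait. We have not optimized the exponent in Theorem 1 or its dependence on $K$. We have also not determined the asymptotic constant for $F\ge3$.

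## Appendix A: Proof of Theorem 1

We use the following fact twice. If $\mu(z)\propto e^{-L\Phi(z)}$ on a finite set $\mathcal Z$, then
$$\mathbb E_\mu\Phi\le\min\Phi+\frac{\log|\mathcal Z|}{L}.\tag{3}$$
Indeed, the entropy of $\mu$ is at most $\log|\mathcal Z|$, and it equals $L\,\mathbb E_\mu\Phi+\log\sum_ze^{-L\Phi(z)}\ge L(\mathbb E_\mu\Phi-\min\Phi)$.

Consider a switching controller driven by i.i.d. samples with law $\pi\in\mathcal P_\beta$. Restrict the chain $V_t$ to the states reachable from rest. A test $g$ has origin $i(g)$ and trigger $u_g$, and $\pi(u_g)$ denotes the probability of that word. Once launched, $g$ succeeds and names $j$ with probability $q_g(j)$. Put $q_g=\sum_jq_g(j)$.

**Lemma 1:** Suppose that all trigger lengths and test durations are at most $T$. Under any stationary law, let $\nu_i$ be the probability that strategy $i$ is in use. Then there are numbers $\nu'_g$ with $|\nu'_g-\nu_{i(g)}|\le2\eta T$ such that
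$$\sum_{g:\,i(g)=j}\nu'_g\,\pi(u_g)\,q_g=\sum_g\nu'_g\,\pi(u_g)\,q_g(j),\qquad j\in[F].\tag{4}$$

*Proof:* A launch of $g$ at a given step requires the event $E$ that the latest samples spell $u_g$ and the current coin shows heads. This event has probability $\eta\pi(u_g)$. Let $\nu'_g$ be the conditional probability of a launch given $E$.

Suppose the preceding $2T$ coins all show tails. Then the memory was resting just before the trigger began, and it has not moved since. Given $E$, the launch then occurs exactly when strategy $i(g)$ was in use at that earlier time. The event $E$ is independent of that strategy and of the preceding coins. Hence $|\nu'_g-\nu_{i(g)}|\le2\eta T$.

By stationarity, successful tests leave $j$ and arrive at $j$ at the same rate. Dividing both rates by $\eta$ gives (4). ∎

**Memory and window length.** In the string $H(i,z,1)*H(i,z,2)*\cdots$, the pattern $000$ occurs only at positions 2 to 4 of the headers. During a test, the most recent complete header in the window is thus the latest header of that test. At most $\ell$ samples follow it. If $w\ge2\ell$, the window therefore determines $i$, $z$ and the position within the test, so one auxiliary value suffices.

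Since $|\mathcal Z|\le F^{K+1}(d+1)^{2K+1}$, the hypothesis on $w$ implies $w\ge2\ell$ when $C$ is large enough. From now on we drop all but the last $2\ell$ samples from $V_t$.

**Stationary performance.** Write $r_k(\theta)=r_k(\theta,\pi)$. Every header has $B+3$ zeros and $B+3$ ones, so all headers have the same probability $\chi$. For $g=(i,z)$ it follows that
$$\pi(u_g)q_g(j)=\chi^M4^{-KLn^2}e^{-L\Phi(z)}\theta_j,$$
where $\varphi(r)=-\log(1-r/2)$ and
$$\Phi(z)=\varphi(r_0(\theta))-n^2\sum_{k=1}^K\log\big(1-(r_k(\theta)-b_k)^2\big)\in[0,\infty].$$

Take a basic optimal solution $\theta^*$ of (1), which has at most $K+1$ nonzero entries. Round it to a grid probability vector $\theta$ without enlarging its support, changing each entry by at most $1/d$. Set $b_k=\lfloor dr_k(\theta^*)\rfloor/d$. The resulting candidate $z^*$ satisfies $|r_k(\theta)-b_k|\le(K+2)/d\le1/2$. We have $\frac12\le\varphi'\le1$ on $[0,1]$, and $-\log(1-y^2)\le2y^2$ for $|y|\le\frac12$. Hence
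$$\Phi(z^*)\le\varphi(c_0)+\frac{K+1}{d}+\frac{2Kn^2(K+2)^2}{d^2}\le\varphi(c_0)+\frac1{n^2}.$$

Let $\mu\propto e^{-L\Phi}$ and $\bar\theta=\mathbb E_\mu\theta$. Use (3), Jensen's inequality, $b_k\le c_k$ and $-\log(1-y^2)\ge y^2$ to get
$$\varphi(r_0(\bar\theta))+n^2\sum_{k=1}^K\big((r_k(\bar\theta)-c_k)^+\big)^2\le\mathbb E_\mu\Phi\le\varphi(c_0)+\frac2n.$$
Thus $r_0(\bar\theta)\le c_0+4/n$. The right side is less than 1, so also $r_k(\bar\theta)\le c_k+1/n$ for $k\ge1$.

Equation (4) now reads
$$\sum_z\mu(z)\nu'_{(j,z)}=\sum_z\mu(z)\theta_j\sum_i\nu'_{(i,z)}.$$
Therefore $|\nu_j-\bar\theta_j|\le2\eta T(1+F\bar\theta_j)$, and $\|\nu-\bar\theta\|_1\le4\eta TF=1/n$. We conclude that
$$r_k(\nu)\le c_k+5/n\le c_k+\epsilon,\qquad k=0,\ldots,K.\tag{5}$$

**Convergence.** Let $P_\pi$ be the transition matrix of $V_t$. Fix $j^*$ to which $z^*$ gives weight at least $1/F$. From any reachable state, consider three consecutive periods of $T$ steps.

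1. All coins show tails, so the memory comes to rest at some $i$.
2. The samples spell the test $(i,z^*)$, including its trigger. The only head launches this test, and it succeeds and names $j^*$.
3. All samples equal $0$ and all coins show tails.

These periods end in one fixed state. Each trial of $z^*$ passes with probability at least $1/4$, so this course of events has probability at least
$$\frac\eta F(1-\eta)^{3T}\beta^{2T}4^{-M}\ge\frac\eta F\beta^{7T}.$$
By Doeblin's argument the stationary law is unique. Moreover, $P_\pi^{3T}$ multiplies the oscillation of any function by at most $1-\eta\beta^{7T}/F$.

Fix $k$, and let $f(v)=r_k(i)$, where $i$ is the strategy used in state $v$. The function $u=\sum_{l\ge0}(P_\pi^lf-r_k(\nu))$ satisfies $f-r_k(\nu)=u-P_\pi u$. Its oscillation is at most $\Gamma_0=3TF\eta^{-1}\beta^{-7T}$.

Now return to the non-stationary states. For $\tau\ge t_0$,
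$$\begin{aligned}p_k(\tau)-r_k(\nu)={}&\big[p_k(\tau)-r_k(a_\tau,\pi_\tau)\big]+\big[u(V_{\tau+1})-P_{\pi_{\tau+1-D}}u(V_\tau)\big]\\&+\big[r_k(a_\tau,\pi_\tau)-f(V_\tau)\big]+\big[(P_{\pi_{\tau+1-D}}-P_\pi)u(V_\tau)\big]\\&+\big[u(V_\tau)-u(V_{\tau+1})\big].\end{aligned}$$
The first two brackets are martingale differences, each for its own filtration, and they are bounded by $1$ and $\Gamma_0$. Over $t_0\le\tau<t$, the next two sum to at most $(1+\Gamma_0)t\bar J_t$. The last bracket telescopes.

Apply Azuma's inequality to the $2(K+1)$ martingales. With probability at least $1-\gamma$, for all $k$,
$$t\big(\bar p_k(t)-r_k(\nu)\big)\le t_0+\Gamma_0+(1+\Gamma_0)\Big(t\bar J_t+\sqrt{2t\log(2(K+1)/\gamma)}\Big).$$
We have $\log(3\Gamma_0)=O(T\log(1/\beta))$, $T=O((K+1)n^3B^2)$ and $B\le w$. Together with (5), this proves (2). The almost sure statement follows from $\bar J_t\to0$, the choice $\gamma=t^{-2}$ and the Borel–Cantelli lemma. ∎

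## Appendix B: Proof of the Upper Bounds in Theorems 2 and 3

For $m<F$, choose a most frequent symbol of the window. If $\hat\pi$ is the empirical law of the window, the limiting gap is at most $2\mathbb E\|\hat\pi-\pi\|_2\le2/\sqrt w$.

For $m\ge F$, we use a switching controller with one test $g=(i,j)$ for each ordered pair $i\ne j$. This test has origin $i$ and names $j$ on success. Put $\rho_{ij}=\pi(u_g)q_g$. We will arrange that these numbers are positive and that, for some $R>0$,
$$\rho_{ij}/\rho_{ji}=(\pi(j)/\pi(i))^R\qquad\text{for all }i\ne j.\tag{6}$$

As $\eta\to0$, (4) becomes $\nu_j\sum_{l\ne j}\rho_{jl}=\sum_{i\ne j}\nu_i\rho_{ij}$. By (6), the unique probability vector solving this is $\nu_j\propto\pi(j)^R$. The convergence is uniform on the compact set $\mathcal P_\beta$, because every limit point of $(\pi,\nu)$ satisfies the limiting equations.

Write $\pi_{\max}=\max_j\pi(j)$. Since $\pi_{\max}-\pi(j)\le\log(\pi_{\max}/\pi(j))$, inequality (3) gives
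$$G_F(w,m)\le\frac{\log F}{R}.\tag{7}$$
For $F=2$, writing $\pi(1)/\pi(2)=e^{\pm2\lambda}$ gives the sharper bound
$$G_2(w,m)\le\sup_{\lambda\ge0}\frac{\tanh\lambda}{1+e^{2R\lambda}}\le\frac{\kappa}{2R}.\tag{8}$$

**The case $m=F$.** Let the trigger of $(i,j)$ consist of $w$ copies of $j$, and let the test succeed at once. Then (6) holds with $R=w$.

**The case $m>F$.** Let $w\ge3$, and let $n_k(y)$ count the symbol $k$ in $y\in[F]^w$. The sets
$$Y_{ij}=\{y:\ n_j(y)>n_i(y),\ \text{and }n_i(y)>n_k(y)\text{ for all }k\notin\{i,j\}\}$$
are pairwise disjoint. Regard each word of $Y_{ij}$ as an edge from its first $w-1$ symbols to its last $w-1$ symbols. The resulting graph is balanced, since $Y_{ij}$ is closed under rotation.

The graph is also connected. All rotations of a word lie in one component. Two words that differ in one position have rotations with a common initial vertex. Finally, replace symbols by $j$ one at a time, first those outside $\{i,j\}$ and then copies of $i$. Without leaving $Y_{ij}$, this leads to $j^w$ if $F=2$, and to a rotation of $j^{w-1}i$ if $F>2$.

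An Euler circuit therefore lists $Y_{ij}$ cyclically as $y_0,y_1,\ldots$, with each word obtained from the previous one by shifting in a symbol. Choose a circuit and a starting word for one pair. Transfer them to all pairs $i<j$ by relabeling symbols, and from $(i,j)$ to $(j,i)$ by exchanging $i$ and $j$.

The test $(i,j)$ has trigger $y_0$. It succeeds if the window then travels around the circuit $m-F$ times, and it fails at the first deviation. The $m-F$ auxiliary values count the laps. The window itself identifies the pair $(i,j)$ and the position on the circuit.

One lap reads $\frac1w\sum_{y\in Y_{ij}}n_k(y)$ copies of the symbol $k$. Thus (6) holds with
$$R=n_j(y_0)-n_i(y_0)+\frac{m-F}{w}\sum_{y\in Y_{ij}}\big(n_j(y)-n_i(y)\big).$$
By the multinomial central limit theorem, the fraction of words that lie in $Y_{ij}$ and have $n_j-n_i\ge\sqrt w$ is bounded away from zero for large $w$. So $R\ge c_F(m-F)F^w/\sqrt w$ for some $c_F>0$, and (7) gives the required bound.

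For $F=2$,
$$\frac1w\sum_{y\in Y_{ij}}(n_j-n_i)=\sum_{k>w/2}\left[\binom{w-1}{k-1}-\binom{w-1}{k}\right]=\binom{w-1}{\lfloor w/2\rfloor}.\tag{9}$$
Now (8) gives the inequality in Theorem 3. ∎

## Appendix C: Proof of the Lower Bounds in Theorems 2 and 3 for $m>F$

We bound how fast the stationary law can change with the bias of the samples. Throughout, $m\ge3$ and $w$ is large. All error terms are uniform in $m$ and in the controller.

Let $\xi(1)=1$, $\xi(2)=-1$, and $\xi(\omega)=0$ otherwise. For $|\lambda|\le F^{-w/2}$, put
$$\pi_\lambda(\omega)\propto e^{\lambda\xi(\omega)},\qquad\zeta(\omega)=\partial_\lambda\log\pi_\lambda(\omega)=\xi(\omega)-\mathbb E_\lambda\xi.$$
Then $\pi_\lambda\in\mathcal P_\beta$, $|\zeta|\le2$, $\mathbb E_\lambda\zeta^2\le1$ and $|\mathbb E_\lambda\xi|\le|\lambda|$. Every word of length $r\le w$ has probability at least $F^{-r}/2$.

For a window $y$, let $e(y)$ be the average of $\zeta$ over its symbols. For a state $v=(s,y)$, put $e(v)=e(y)$. Then
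$$\sum_y|e(y)|\le\Lambda+F^{w/2},\qquad\text{where }\Lambda=\frac1w\sum_y|n_1(y)-n_2(y)|\asymp\frac{F^w}{\sqrt w}.\tag{10}$$

**Reduction to an irreducible chain.** Modify the controller so that each update resets the memory to its initial value with probability $\eta$. The modified chain has a unique stationary law. It equals $\sum_{l\ge0}\eta(1-\eta)^l\,\mathrm{Law}(V_{t_0+l})$, where the laws are those of the original chain. As $\eta\to0$, this tends to the original Cesàro limit.

Next, send the memory to a uniform value with a further small probability. This makes the chain irreducible, and it changes the stationary law arbitrarily little. It therefore suffices to prove (14) below, which involves only two values of $\lambda$, for irreducible chains.

In this appendix, $\nu_\lambda$ denotes the stationary law of $V_t$, and
$$h(v)=\partial_\lambda\log\nu_\lambda(v).$$
The logarithmic derivative of a nonzero transition probability is the value of $\zeta$ at the new sample.

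**Lemma 2:** If $\min h\le a<b\le\max h$, then
$$b-a\le\sum_{v:\,a<h(v)<b}|e(v)|+O(mwF^{w/2}).$$

*Proof:* Let $\mathcal A=\{h\le a\}$, $\mathcal B=\{h\ge b\}$ and $\mathcal M=\{a<h<b\}$. An *upward crossing* is a path $v_0,\ldots,v_l$ from $\mathcal A$ to $\mathcal B$ whose interior lies in $\mathcal M$. Its weight is $\nu_\lambda(v_0)$ times the product of its transition probabilities. Downward crossings are defined in the same way.

The total weights $J_\uparrow$ and $J_\downarrow$ are the stationary rates of the two kinds of crossing. They are positive, and they are equal because the two kinds alternate. With the three sets held fixed, this equality holds for every value of the parameter. Hence
$$\partial_\lambda\log J_\uparrow=\partial_\lambda\log J_\downarrow.$$
The transition matrix restricted to $\mathcal M$, denoted $P_{\mathcal M}$, has spectral radius below 1. We may therefore differentiate term by term.

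The logarithmic derivative of a crossing's weight is $h(v_0)$ plus the sum of $\zeta$ over its $l$ new samples. That sum differs from $\sum_{0<i<l}e(v_i)$ by at most $4w$. Indeed, each sample has a coefficient in $[0,1]$ in both expressions, and the coefficients agree except for at most $2w$ samples at the two ends.

For $v\in\mathcal M$, let $\mathcal G(v)=\sum_{k\ge0}P_{\mathcal M}^k(v,v)$. Split the upward crossings through $v$ at their first and last visits to $v$. Their total weight has the form $\alpha\,\mathcal G(v)\,\alpha'$ and is at most $J_\uparrow$. Counted once per visit, their total weight is $\alpha\,\mathcal G(v)^2\alpha'$. So a crossing drawn in proportion to its weight visits $v$ at most $\mathcal G(v)$ times on average. The same is true of downward crossings. Consequently,
$$\partial_\lambda\log J_\uparrow\le a+4w+\sum_{\mathcal M}e^+\mathcal G,\qquad\partial_\lambda\log J_\downarrow\ge b-4w-\sum_{\mathcal M}e^-\mathcal G,$$
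and hence
$$b-a\le8w+\sum_{v\in\mathcal M}|e(v)|\,\mathcal G(v).\tag{11}$$

It remains to remove the factor $\mathcal G$. Let $r=\lceil w/2\rceil$. Call a state *marked* if its window ends with $r$ copies of the symbol 1. Cut $(a,b)$ at the values taken by $h$ on marked states. This gives at most $mF^{w-r}+1$ open intervals, whose sets $\mathcal M$ are disjoint and contain no marked state.

For each string of $k\ge1$ new samples, exactly one window is unchanged by shifting in that string. If no marked state is visited along the way, the string has no run of $r$ ones. Summing over all the intervals,
$$\sum_v(\mathcal G(v)-1)\le m\sum_{k\ge1}\big(1-\pi_\lambda(1)^r\big)^{\lfloor k/r\rfloor}\le2mrF^r.$$
Apply (11) to each interval and add, using $|e|\le2$. ∎

Put $R_*=(m-2)\Lambda$. Lemma 2 and (10) give
$$\max h-\min h=O(R_*).\tag{12}$$
We now show that two of the $m$ memory values contribute almost nothing to the range of $h$ over typical states.

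Run the stationary chain for $w$ steps, from $V_0$ to $V_w$. Let $Z$ be the sum of $\zeta$ over the new samples. It has mean zero and is independent of $V_0$. Differentiating the $w$-step stationarity equation gives
$$h(V_w)=\mathbb E[h(V_0)+Z\mid V_w].$$
Since $V_0$ and $V_w$ have the same law,
$$\mathbb E\big(h(V_0)+Z-h(V_w)\big)^2=\mathbb E(h(V_0)+Z)^2-\mathbb Eh(V_w)^2=\mathbb EZ^2\le w.$$
Thus $\mathbb E(h(V_w)-h(V_0))^2\le4w$.

Let $a$ be the least number with $\nu_\lambda(h\le a)\ge1/w$, and let $b\ge a$ be the greatest with $\nu_\lambda(h\ge b)\ge1/w$. Markov's inequality gives
$$\Pr\{h(V_w)>a+w^2\mid h(V_0)\le a\}\le4/w^2.$$
The window of $V_w$ is independent of $V_0$. So all but $8F^w/w^2$ windows belong to some state with $h\le a+w^2$. Likewise, all but $8F^w/w^2$ windows belong to some state with $h\ge b-w^2$.

Suppose $b-a>2w^2$. Then all but $16F^w/w^2$ windows have at most $m-2$ states with $h\in(a+w^2,b-w^2)$. Lemma 2, applied to this interval, yields
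$$b-a\le(m-2)\Lambda+O\big(F^w/w^2+mwF^{w/2}+w^2\big)=(1+o(1))R_*.\tag{13}$$
This bound is immediate if $b-a\le2w^2$.

Let $f(v)$ be the probability of choosing channel 1 in state $v$, and put $q(\lambda)=\mathbb E_{\nu_\lambda}f$. Since $\mathbb Eh=0$, we have $q'=\mathbb E[h(f-q)]$. Let $\bar h$ be $h$ clipped to $[a,b]$. Then
$$\mathbb E[\bar h(f-q)]=(1-q)\mathbb E[\bar hf]-q\,\mathbb E[\bar h(1-f)]\le(b-a)q(1-q).$$
By (12), $\mathbb E|h-\bar h|=O(R_*/w)$. With (13), this gives, uniformly for $|\lambda|\le F^{-w/2}$,
$$q'\le R_*\big(q(1-q)+o(1)\big).$$

Fix $x>0$ and $0<\rho<1/(1+e^x)$. Put $\lambda_*=x/R_*$, which is below $F^{-w/2}$ for large $w$. We claim that, for large $w$,
$$\max\{q(-\lambda_*),\,1-q(\lambda_*)\}\ge\rho.\tag{14}$$
Otherwise $q$ rises from $\rho$ to $1-\rho$ on a subinterval of $[-\lambda_*,\lambda_*]$ while staying between these values. On that subinterval, the derivative of $\log(q/(1-q))$ is at most $(1+o(1))R_*$. Integrating gives $2\log((1-\rho)/\rho)\le(1+o(1))2x$, which contradicts the choice of $\rho$.

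Under $\pi_{-\lambda_*}$, channel 1 has excess cost at least $(1-o(1))\lambda_*/F$. Under $\pi_{\lambda_*}$, the same is true of every other channel. Hence $G_F(w,m)\ge c_F/R_*$ for some $c_F>0$. Since $m-2\le(F-1)(m-F)$ for $m>F$, the third lower bound of Theorem 2 follows.

For $F=2$, both excess costs equal $\tanh\lambda_*$, so $G_2(w,m)\ge(1-o(1))\rho x/R_*$. The product $\rho x$ can be taken arbitrarily close to $\kappa$. By (9), $\Lambda=2\binom{w-1}{\lfloor w/2\rfloor}$, which completes the proof of Theorem 3. ∎

## Appendix D: Proof of Theorem 4 and of the Lower Bounds for $m\le F$

We use one external result, due to Steinke, Vadhan and Wan [16, Theorem 1.5]. Let $m\ge3$ and $n\ge2$. Suppose that $f:\{\pm1\}^n\to\{0,1\}$ is computed by a machine with $m$ states that reads each input once, in order, with transitions that may depend on the position. Then, for uniform $\varepsilon$,
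$$\sum_{l=1}^n\big|\mathbb E[\varepsilon_lf(\varepsilon)]\big|\le C_m(\log n)^{m-2},\tag{15}$$
where $C_m$ depends only on $m$.

**Lemma 3:** Let $g_1,\ldots,g_n:[m]\to[m]$ be independent random maps with laws $\mu_l$, where $n\ge2$. Fix $s_0\in[m]$ and $f:[m]\to\{0,1\}$. Replace each $\mu_l$ by a law $\mu'_l$ with $|\mu'_l-\mu_l|\le\sigma\mu_l$ pointwise, where $0<\sigma\le1/2$. Then $\mathbb Ef(g_n\circ\cdots\circ g_1(s_0))$ changes by at most $\sigma\Delta$, where

- (a) $\Delta=m^2$ if every map is a permutation or a constant;
- (b) $\Delta=2C_m(\log n)^{m-2}$ for arbitrary maps, if $m\ge3$.

*Proof:* (a) Put $f_n=f$ and $f_{l-1}(s)=\mathbb E_{\mu_l}f_l(g(s))$. Replacing the laws one at a time bounds the change by
$$\sum_l\max_s\Big|\sum_g(\mu'_l-\mu_l)(g)f_l(g(s))\Big|.\tag{16}$$
Following [13], let $\Psi(f)=\sum_{s<s'}|f(s)-f(s')|$.

Fix $l$, and number the domain of $g_l$ so that $f_{l-1}$ is nondecreasing. Let $f^*(1)\le\cdots\le f^*(m)$ be the values of $f_l$. Define
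$$d(g)=\Psi(f_l)-\sum_{s<s'}\big(f_l(g(s'))-f_l(g(s))\big).$$
Then $\mathbb E_{\mu_l}d=\Psi(f_l)-\Psi(f_{l-1})$.

We claim that $|f_l(g(s))-f^*(s)|\le d(g)$ for every $s$. If $g$ is constant, then $d(g)=\Psi(f_l)$ and the claim is clear. If $g$ is a permutation, then $d(g)$ is twice the number of inversions in the binary sequence $f_l\circ g$. Either this sequence equals $f^*$, or $d(g)\ge2$. This proves the claim.

Subtracting $f^*(s)$ from $f_l(g(s))$ does not alter (16). So its $l$-th term is at most $\sigma(\Psi(f_l)-\Psi(f_{l-1}))$. The sum is at most $\sigma\Psi(f)\le\sigma m^2$.

(b) The measures $\mu_l\pm(\mu'_l-\mu_l)/\sigma$ are probability laws. Draw maps $g_l^\pm$ from them independently, and choose between the two with an independent sign $\varepsilon_l$ of mean $b$. The chosen map has law $\mu_l$ when $b=0$, and law $\mu'_l$ when $b=\sigma$.

Given the drawn maps, the output is a function of $\varepsilon$ of the kind covered by (15). Generate each sign by fixing it to $+1$ with probability $b$ and leaving it uniform otherwise. The derivative in $b$ of the expected output then equals $(1-b)^{-1}$ times the expected sum of the degree-one Fourier coefficients of the restricted function. Each restricted function also satisfies (15). Integrating over $0\le b\le\sigma$ proves (b). ∎

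Let $\pi^0$ be uniform on $[F]$, and put $\pi^j(\omega)=(1-\delta)/F+\delta\mathbf 1\{\omega=j\}$ for $j\in[F]$. These laws lie in $\mathcal P_\beta$ when $0\le\delta\le1-F\beta$. Write $\Pr_j$ for probability under i.i.d. states with law $\pi^j$. Under $\pi^j$, every channel other than $j$ has excess cost $\delta$. Therefore
$$\max_j\mathrm{gap}_t(\pi^j)\ge\delta\min_{\tau<t}\mathrm{err}_\tau,\qquad\text{where }\mathrm{err}_\tau=\frac1F\sum_{j=1}^F\Pr\nolimits_j\{a_\tau\ne j\}.\tag{17}$$
For $\tau<t_0$ we have $\mathrm{err}_\tau\ge1/2$, so only $\tau\ge t_0$ needs attention.

**Lemma 4:** Suppose $\sigma=2Fw\delta\le1/2$. For any clocked $(w,m)$-controller, $t\ge2$ and $t_0\le\tau<t$,
$$\big|\Pr\nolimits_j\{a_\tau=j\}-\Pr\nolimits_0\{a_\tau=j\}\big|\le\sigma(1+2\Delta).$$
One may take $\Delta=m^2$ if every update, as a map of the memory, is a permutation or a constant. For $m\ge3$, one may always take $\Delta=2C_m(\log t)^{m-2}$.

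*Proof:* Condition on the shared randomness. Divide the samples seen by slot $\tau$ into consecutive blocks of length $w$, with $x_\tau$ as the last block. The first block may be shorter. The likelihood ratio of any block under $\pi^j$ against $\pi^0$ lies between $(1-\delta)^w$ and $(1+F\delta)^w$, and hence in $[1-\sigma,1+\sigma]$.

Change the laws of the blocks in three stages: first the last block, then the remaining odd blocks, and then the remaining even blocks. The first stage changes the probability by at most $\sigma$.

In each later stage, condition on the blocks that are not being changed. An update reads $w+1$ consecutive samples, so it meets at most one of the changing blocks. Thus $s_\tau$ is obtained by composing independent maps, one for each changing block. The decision is a fixed function of $s_\tau$. Compositions of permutations and constants are again permutations or constants. After padding with identity maps to length $t$, Lemma 3 bounds the change in each of these two stages by $\sigma\Delta$. ∎

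**The case $m<F$.** Given $(x_\tau,U_\tau)$, the decision lies in a set $A(x_\tau,U_\tau)$ of at most $m\le F-1$ channels. The relative entropy of $\pi^j$ with respect to $\pi^0$ is at most $F\delta^2$. By Pinsker's inequality,
$$\Pr\nolimits_j\{a_\tau=j\}\le\Pr\nolimits_j\{j\in A\}\le\Pr\nolimits_0\{j\in A\}+\delta\sqrt{Fw}.$$
Averaging over $j$ gives $\mathrm{err}_\tau\ge1/F-\delta\sqrt{Fw}$. Take $\delta=1/(2F\sqrt{Fw})$ in (17).

**The case $m=F$.** For a map $g:[F]\to[F]$, put $\tilde g=g$ if $g$ is a permutation. Otherwise let $\tilde g$ be the constant map to the least point outside the range of $g$. In both cases, $s\ne\tilde s$ implies $g(s)\ne\tilde g(\tilde s)$.

Build a second controller by applying this operation to every update map and every decision map. Start it from a different memory value, and run it on the same samples and randomness. Its decision $\tilde a_\tau$ never equals $a_\tau$, and all its updates are permutations or constants. Lemma 4 gives
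$$\mathrm{err}_\tau\ge\frac1F\sum_j\Pr\nolimits_j\{\tilde a_\tau=j\}\ge\frac1F-\sigma(1+2F^2).$$
For $\delta=1/(12F^4w)$, this is at least $1/(2F)$. Then (17) gives a gap of at least $1/(24F^5w)$, which completes the proof of Theorem 2.

**Proof of Theorem 4.** Lemma 4 with $\Delta=2C_m(\log t)^{m-2}$ gives
$$\mathrm{err}_\tau\ge1-\frac1F-\sigma(1+2\Delta).$$
Take $\delta=c'/(w(\log t)^{m-2})$. Choose $c'=c'(F,m,\beta)>0$ so small that $\sigma(1+2\Delta)\le1/4$ and $\delta\le1-F\beta$ for all $w\ge1$ and $t\ge2$. Then $\mathrm{err}_\tau\ge1/4$, and (17) proves the theorem. ∎

## References

[1] B. N. Bharath and P. Vaishali, "A probably approximately correct answer to distributed stochastic optimization in a non-stationary environment," arXiv:1610.01405, 2016.

[2] M. J. Neely, "Distributed stochastic optimization via correlated scheduling," *IEEE/ACM Trans. Networking*, vol. 24, no. 2, pp. 759–772, 2016.

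[3] M. J. Neely, S. T. Rager, and T. F. La Porta, "Max weight learning algorithms for scheduling in unknown environments," *IEEE Trans. Automatic Control*, vol. 57, no. 5, pp. 1179–1191, 2012.

[4] B. N. Bharath and P. Vaishali, "Time complexity analysis of a distributed stochastic optimization in a non-stationary environment," arXiv:1701.02560, 2017.

[5] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, no. 3, pp. 765–782, 1970.

[6] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, 1969.

[7] J. Koplowitz, "Necessary and sufficient memory size for m-hypothesis testing," *IEEE Trans. Information Theory*, vol. 21, 1975.

[8] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[9] M. A. Managoli and V. M. Prabhakaran, "Memory constrained adversarial hypothesis testing," arXiv:2605.12063, 2026.

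[10] E. Lehrer, "Repeated games with stationary bounded recall strategies," *J. Economic Theory*, vol. 46, 1988.

[11] J. Sawada, A. Williams, and D. Wong, "Universal cycles for weight-range binary strings," in *Proc. IWOCA*, 2013.

[12] S. Dughmi, J. D. Hartline, R. Kleinberg, and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," in *Proc. ACM STOC*, 2017.

[13] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff, "Pseudorandom generators for regular branching programs," *SIAM J. Computing*, vol. 43, 2014.

[14] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," in *Proc. IEEE FOCS*, 2010.

[15] J. Steinberger, "The distinguishability of product distributions by read-once branching programs," in *Proc. IEEE Conf. Computational Complexity*, 2013.

[16] T. Steinke, S. Vadhan, and A. Wan, "Pseudorandomness and Fourier growth bounds for width 3 branching programs," in *Proc. RANDOM*, 2014. Theorem numbering follows arXiv:1405.7028.
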